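# A Near-Linear Time Reduction of the Minimum Weight Bibranching Problem to Weighted Bipartite Matching

Claude

*Autonomous unpublished manuscript*

**Abstract** Suppose the nodes of a digraph with $n$ nodes and $m$ arcs are split into two parts $S$ and $T$. A set of arcs is a *bibranching* if, using these arcs only, one can get from every node of $S$ to $T$, and from $S$ to every node of $T$.

For non-negative integer arc weights bounded by $W$, Babenko showed how to find a minimum weight bibranching in $O(m\sqrt n\,\log n\log(nW))$ time.

We reduce the problem with non-negative weights, deterministically and in $O(m+n\log n)$ time, to a sequence of maximum weight bipartite matching problems. These have $O(n')$ nodes each and total size $O(m')$, where $n':=\min(|S|,|T|)$ and $m':=\min(m,(n')^2)$. For integer weights, known flow and matching algorithms then give a Las Vegas algorithm with expected time $O(m+n\log n+m'\log^{O(1)}(n'W))$, and a deterministic combinatorial algorithm with time $O(m+n\log n+m'\sqrt{n'}\log W)$.

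**Keywords** Branching · Bipartite matching · Laminar family · Unbalanced graph · Near-linear time

## 1 Introduction

We write $VG$ and $AG$ for the node set and the arc set of a digraph $G$, and put $n:=|VG|$, $m:=|AG|$. For a function $f$ and a subset $U$ of its domain, $f(U)$ is the sum of the values of $f$ over $U$.

Let $VG$ be partitioned into non-empty sets $S$ and $T$. Following Schrijver [15], we call $B\subseteq AG$ a *bibranching* if in the digraph $(VG,B)$:

- every node of $S$ reaches $T$;
- every node of $T$ is reachable from $S$.

Our subject is the following problem:

(BB) For given $G$, $S$, $T$, and $w\colon AG\to\mathbb R_+$, minimize $w(B)$ over all bibranchings $B$.

Throughout, $W$ is the largest arc weight, $n':=\min(|S|,|T|)$, and $m':=\min(m,(n')^2)$. Logarithms in time bounds are taken to be at least 1.

Problem (BB) contains two classical problems. For $|S|=1$ it asks for a minimum weight spanning arborescence. Gabow, Galil, Spencer, and Tarjan [8] find one in $O(m+n\log n)$ time by implementing the method of Edmonds [6]. If all arcs go from $S$ to $T$, then (BB) is the bipartite edge cover problem, which is equivalent to:

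(MWM) Find a matching of maximum weight in an edge-weighted bipartite graph.

For the general case, Keijsper and Pendavingh [13] gave a primal-dual algorithm with running time $O(n'(m+n\log n))$. Babenko [1] used weight scaling to obtain $O(m\sqrt n\,\log n\log(nW))$ for integer weights. To our knowledge, these are the best published bounds for (BB). Takazawa [19] took a different view. He fixed the $S$–$T$ arcs of a solution, showed that the cost of completing it on either side is an $\mathrm M^\natural$-convex function, and so reduced (BB) to valuated matroid intersection; see also Murota and Takazawa [14].

Problem (MWM) has advanced much further. The bound $O(m\sqrt n\log(nW))$ of Gabow and Tarjan [9] was lowered to $O(m\sqrt n\log W)$ by Duan and Su [5], and $n$ may be replaced by the size of the smaller side [10, 12]. Minimum cost flows with polynomially bounded integer data, and hence matchings, can be found in almost-linear time [3, 4]. A recent preprint of Wice [21] achieves near-linear expected time. These results do not directly apply to (BB), whose natural linear program has exponentially many constraints. Indeed, it is remarked in [1] that (BB) does not appear to reduce to network flows.

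We show that such a reduction exists if the network is allowed to depend on the weights. In $O(m+n\log n)$ time, (BB) reduces to a sequence of instances of (MWM) with $O(n')$ nodes each, total size $O(m')$, and weights at most $W$ (Theorem 2). For integer weights, this solves (BB) in expected time
$$O\bigl(m+n\log n+m'\log^{O(1)}(n'W)\bigr)$$
using [21], and deterministically in time
$$O\bigl(m+n\log n+m'\sqrt{n'}\,\log W\bigr)$$
using [5]. For polynomially bounded $W$, the first bound is optimal up to a polylogarithmic factor. The second algorithm is combinatorial. It answers both questions raised in [1, Sect. 7]: whether the factor $m\log n$ can be lowered to $m+n\log n$, and whether one can gain from an imbalance between $S$ and $T$. Theorem 3 lists two further bounds, one of which holds for real weights.

We start from the decomposition used in [19]. The main observation is that the two completion costs have an explicit form: one run of Edmonds' algorithm on each side determines them for all choices of $S$–$T$ arcs at once. What remains is a covering problem on two laminar families. We turn it into (MWM) by combining node splitting with the usual passage from edge covers to matchings (see [16]). To make the instances depend on $n'$ rather than $n$, we extend two ideas of Kao, Lam, Sung, and Ting [12] from bipartite graphs to laminar families. One is to keep only $n'$ edges at each node of the small side. The other is to process the large side in batches ordered by degree.

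Section 2 collects notation and the results that we quote. Section 3 presents the algorithm except for its matching stage, which is treated in Sect. 4. The time bounds are derived in Sect. 5, using the linear-time routines of Sect. 6. Section 7 closes with a converse reduction and two questions.

## 2 Preliminaries

Loops and $T$–$S$ arcs are never needed, so we delete them. Two graph searches decide whether $AG$ itself is a bibranching. We assume that it is, since otherwise there is no solution. In particular, $m\ge n/2\ge n'$. Reversing all arcs and exchanging the parts if necessary, we also assume that $|S|=n'$. Additions, subtractions, and comparisons of weights take unit time. For integer weights we use a word RAM with $\Theta(\log(n+m+W))$-bit words.

Let $A$ be the set of all $S$–$T$ arcs. For $X\subseteq S$, let $\delta(X)$ be the set of arcs leaving $X$. For $X\subseteq T$, let $\delta(X)$ be the set of arcs entering $X$. An arc set *covers* $X$ if it meets $\delta(X)$. Thus a subset of $A$ covers $X$ exactly when one of its arcs has an end in $X$. A bibranching covers every non-empty subset of $S$ and every non-empty subset of $T$.

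A family of non-empty sets is *laminar* if any two members are disjoint or nested. We view such a family as a forest in which the *parent* of a member is the smallest member properly containing it.

Let us recall the contraction phase of Edmonds' algorithm [6]. Shrink $S$ into a root node. While some non-root node $X$ of the current digraph has no selected arc, do the following. Select an arc $a_X$ of least current weight among those entering $X$, call this weight $y(X)$, and subtract it from the current weights of all arcs entering $X$. If the selected arcs now form a cycle, contract the cycle into a new node.

Identify each non-root node that ever appears with the corresponding subset of $T$. These subsets form a laminar family $\mathcal L_T$, which contains all singletons of $T$ and has fewer than $2|T|$ members. By construction:

(D1) $y\ge0$, and $\sum(y(X):X\in\mathcal L_T,\ a\in\delta(X))\le w(a)$ for every arc $a$.

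(D2) If $v$ is the head of $a_X$, then $v\in X$ and $w(a_X)=\sum(y(Y):Y\in\mathcal L_T,\ v\in Y\subseteq X)$.

(D3) The children of a non-singleton member can be ordered cyclically so that, for each child $Y$, the tail of $a_Y$ lies in the preceding child.

(D4) The maximal members can be ordered so that, for each maximal member $X$, the tail of $a_X$ lies in $S$ or in an earlier maximal member.

The implementation in [8] runs the contraction phase in $O(m+n\log n)$ time for arbitrary real weights, producing the forest, the arcs $a_X$, and the values $y(X)$. (If a strongly connected input is required, add zero-weight arcs from all nodes of $T$ to the root, contract down to a single node, and discard the sets containing the root. The new arcs enter only discarded sets, so (D1)–(D3) hold. For (D4), traverse the contracted cycles that contain the root in the order of their creation.)

The same computation on the reversed digraph, with $T$ as the root, gives a laminar family $\mathcal L_S$ on $S$ with the symmetric properties. Put $\mathcal L:=\mathcal L_S\cup\mathcal L_T$.

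The next lemma is the familiar expansion phase of Edmonds' algorithm, carried out with several roots. What matters for us is that $\mathcal L_T$ and $y$ do not depend on these roots.

**Lemma 1** *For every $R\subseteq T$ there is an arc set $B_T(R)$ along which all nodes of $T$ are reachable from $S\cup R$, and such that*
$$w(B_T(R))\le\sum\bigl(y(X):X\in\mathcal L_T,\ X\cap R=\emptyset\bigr).$$

*Proof* We first prove the following by induction on $|X|$. For $X\in\mathcal L_T$ and $\emptyset\ne U\subseteq X$, there is an arc set $F(X,U)$ along which all of $X$ is reachable from $U$, and whose weight is at most $\sum(y(Y):Y\in\mathcal L_T,\ Y\subseteq X-U)$.

For a singleton $X$, take the empty set. Otherwise, let each child $Y$ of $X$ contribute arcs as follows.

- If $Y$ meets $U$, it contributes $F(Y,U\cap Y)$.
- If $Y$ misses $U$, it contributes $a_Y$ and $F(Y,\{v\})$, where $v$ is the head of $a_Y$. By (D2) and induction, these arcs weigh at most $\sum(y(Y'):Y'\in\mathcal L_T,\ Y'\subseteq Y)$.

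Summing over the children gives the weight bound. For reachability, go around the cyclic order in (D3), starting at a child that meets $U$. Each child either meets $U$ or is entered from the preceding child, all of whose nodes have already been reached.

To obtain $B_T(R)$, apply the same two rules to the maximal members of $\mathcal L_T$, with $R$ in place of $U$, and use (D4) in place of (D3). □

Symmetrically, for $R\subseteq S$ there is an arc set $B_S(R)$ along which every node of $S$ reaches $T\cup R$. Its weight is at most the sum of $y(X)$ over the members $X\in\mathcal L_S$ disjoint from $R$.

Finally, we list the solvers for (MWM) that we use. Let the graph have $k$ nodes, $l$ edges, and weights in $[0,W]$. In (M1)–(M3) the weights are integers.

(M1) A Las Vegas algorithm with expected time $O((k+l)\log^{O(1)}(k+W))$.

(M2) The deterministic scaling algorithm of Duan and Su [5], with time $O(k+l\sqrt k\log W)$.

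(M3) A deterministic algorithm with time $(k+l)^{1+o(1)}\log W$.

(M4) The deterministic algorithm of Fredman and Tarjan [7], with time $O(k(l+k\log k))$ for real weights.

Items (M1) and (M3) come from minimum cost flows. Consider a network with $k$ nodes and $l$ arcs, integer capacities and demands of magnitude at most $U$, and integer costs of magnitude at most $W$. An optimal integral flow can be found in expected time $O((k+l)\log^{O(1)}(k+U+W))$ by [21, Theorem 2.1]. It can be found deterministically in time $(k+l)^{1+o(1)}\log U\log W$ by [3, Theorem 1.1 and Lemma 4.1]. To cast (MWM) in this form, orient the edges from left to right and use the negated weights as costs. Add one node, with zero-cost arcs to all left nodes and from all right nodes. Set all capacities to 1 and all demands to 0.

## 3 Algorithm

Define the *gain* of a set $M\subseteq A$ by
$$\Gamma(M):=\sum\bigl(y(X):X\in\mathcal L,\ M\text{ covers }X\bigr)-w(M).$$
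If $R_S$ and $R_T$ are the sets of tails and heads of the arcs in $M$, put
$$B(M):=M\cup B_S(R_S)\cup B_T(R_T).$$

**Lemma 2** *If $M$ has maximum gain among the subsets of $A$, then $B(M)$ is a minimum weight bibranching. Its weight is $y(\mathcal L)-\Gamma(M)$.*

*Proof* The arcs of $M$ lead from every node of $R_S$ to $T$, and from $S$ to every node of $R_T$. So by Lemma 1, $B(M)$ is a bibranching. Since $w\ge0$,
$$w(B(M))\le w(M)+\sum\bigl(y(X):X\in\mathcal L,\ M\text{ does not cover }X\bigr)=y(\mathcal L)-\Gamma(M).$$

Now let $B$ be any bibranching. Each member of $\mathcal L_T$ not covered by $B\cap A$ is covered by a $T$–$T$ arc of $B$. By (D1), the $T$–$T$ arcs of $B$ weigh at least the sum of $y$ over these members. The same holds for $\mathcal L_S$ and the $S$–$S$ arcs. Hence
$$w(B)\ge y(\mathcal L)-\Gamma(B\cap A)\ge y(\mathcal L)-\Gamma(M).\qquad\square$$

For $e\in A$, let $p(e)$ be the sum of $y$ over the members of $\mathcal L_S$ containing the tail of $e$. Let $q(e)$ be the sum of $y$ over the members of $\mathcal L_T$ containing its head. Put $r(e):=p(e)+q(e)-w(e)$. Applying (D1) on each side gives
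$$p(e)\le w(e),\qquad q(e)\le w(e),\qquad r(e)\le w(e)\le W.\tag{3.1}$$

**Lemma 3** *Let $E\subseteq A$. Among the subsets of $E$ of maximum gain, there is one in which no two arcs share an end.*

*Proof* Take such a subset $M$ with the fewest arcs. Suppose $e\in M$ shares its head with another arc of $M$. Deleting $e$ uncovers no member of $\mathcal L_T$, so $\Gamma(M-e)\ge\Gamma(M)-p(e)+w(e)\ge\Gamma(M)$. This contradicts the choice of $M$. Tails are handled in the same way. □

The algorithm has four stages.

1. The *contraction stage* computes $\mathcal L$, the values $y(X)$, and the arcs $a_X$.
2. The *selection stage* finds a set $E\subseteq A$ of at most $m'$ arcs that contains a set of maximum gain.
3. The *matching stage* finds a subset $M\subseteq E$ of maximum gain.
4. The *expansion stage* outputs $B(M)$.

We now describe the selection stage. For $e,f\in A$, let $d(e,f)$ be the sum of $y$ over the members of $\mathcal L_T$ containing the heads of both arcs. The members containing the head of $f$ form a chain, and those that also contain another given node form an upper segment of this chain. Therefore
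$$d(e,g)\ge\min\bigl(d(e,f),d(f,g)\bigr)\qquad\text{for all }e,f,g\in A.\tag{3.2}$$

For $s\in S$, let $A_s$ be the set of arcs of $A$ leaving $s$. Order $A_s$ by non-increasing $r$, breaking ties by arc index, and write $f\prec e$ if $f$ comes before $e$. The *score* of $e\in A_s$ is
$$\sigma(e):=r(e)-\max\bigl(d(e,f):f\in A_s,\ f\prec e\bigr).$$
Here and in the next proof, a maximum over the empty set is 0. (These scores are modelled on the increments of the greedy algorithm for phylogenetic diversity [18].)

Let $E_s$ consist of $n'$ arcs of $A_s$ with the highest scores, or of all of $A_s$ if $|A_s|\le n'$. Put $E:=\bigcup_{s\in S}E_s$. Clearly $|E|\le m'$.

**Lemma 4** *Some subset of $E$ has maximum gain among all subsets of $A$.*

*Proof* By Lemma 3, there is a set $M\subseteq A$ of maximum gain whose arcs have distinct tails. Let $e\in M\cap A_s$. We show that $e$ can be replaced by an arc of $E_s$ without loss of gain. Such a replacement keeps the tails distinct, so doing it for each $s$ in turn proves the lemma.

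Put $M':=M-e$. Then $|M'|<n'$ and $M'\cap A_s=\emptyset$. For $g\in A_s$, define
$$D(g):=\max(d(g,x):x\in M'),\qquad \mu(g):=r(g)-D(g).$$
The members of $\mathcal L_T$ covered by $g$ but not by $M'$ have total value $q(g)-D(g)$. Neither $p(g)$ nor the set of members of $\mathcal L_S$ covered by $g$ depends on the choice of $g\in A_s$. So $\Gamma(M'+g)-\mu(g)$ is constant on $A_s$. It remains to show that $\mu$ attains its maximum value $\tau$ on $E_s$. Suppose that it does not.

Let $g$ be the first arc, with respect to $\prec$, such that $\mu(g)=\tau$. We claim that $d(g,f)\le D(g)$ for all $f\prec g$. Indeed, if $d(g,f)>D(g)$, then (3.2) yields $d(f,x)\le d(g,x)$ for every $x\in M'$. So $D(f)\le D(g)$ and $\mu(f)\ge\mu(g)$, contrary to the choice of $g$. The claim gives $\sigma(g)\ge\tau$. Since $g\notin E_s$, the set $E_s$ has exactly $n'$ arcs, all of score at least $\tau$.

Each $f\in E_s$ has $\mu(f)<\tau$, so $D(f)>r(f)-\tau\ge\sigma(f)-\tau\ge0$. Hence there is an arc $x_f\in M'$ with $d(f,x_f)>r(f)-\tau$. As $|M'|<n'$, two arcs $f\prec f'$ of $E_s$ have $x_f=x_{f'}$. By (3.2) and $r(f)\ge r(f')$, we get $d(f,f')>r(f')-\tau$. Then $\sigma(f')<\tau$, a contradiction. □

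**Theorem 1** *The output of the algorithm is an optimal solution to* (BB).

*Proof* The matching stage maximizes $\Gamma$ over the subsets of $E$, by Lemmas 5 and 9 below. By Lemma 4, its result also maximizes $\Gamma$ over the subsets of $A$. Now apply Lemma 2. □

## 4 Matching Stage

We first transfer the two laminar families to the ground set $E$. Let $\mathcal P$ consist of the distinct non-empty sets $\delta(X)\cap E$ with $X\in\mathcal L_S$. The *price* of such a set is the sum of $y(X)$ over all $X$ that produce it. Then delete the non-minimal members of price zero. Define $\mathcal Q$ from $\mathcal L_T$ in the same way. A set that occurs in both families is treated as two different members.

Both families are laminar. The minimal members of $\mathcal P$ partition $E$ by tails, and those of $\mathcal Q$ partition $E$ by heads. Every other member is the disjoint union of at least two children. Hence $|\mathcal P|<2n'$, and any member $C$ contains fewer than $2|C|$ members of its family. For $M\subseteq E$, the gain $\Gamma(M)$ is the total price of the members meeting $M$, minus $w(M)$.

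For a member $C$, let $h(C)$ be the total price of the members of the same family that properly contain $C$. Since $C$ contains an arc, (3.1) gives $0\le h(C)\le W$. Non-minimal members have positive prices, so within each family
$$D\subsetneq C\quad\text{implies}\quad h(D)>h(C).\tag{4.1}$$

A *link* is a triple $(P,e,Q)$ with $P\in\mathcal P$, $Q\in\mathcal Q$, and $e\in P\cap Q$. It *occupies* the members $C\in\mathcal P$ with $e\in C\subseteq P$ and the members $C\in\mathcal Q$ with $e\in C\subseteq Q$. We call $Q$ its *exit*. Its *profit* is
$$r(e)-h(P)-h(Q),$$
which equals the total price of the members it occupies, minus $w(e)$.

A *linkage* is a set $\Lambda$ of links no two of which occupy the same member. Its profit is the sum of the profits of its links, and $\operatorname{ex}(\Lambda)$ denotes its set of exits. Every link occupies the minimal member of $\mathcal P$ containing its arc. So a linkage has at most $n'$ links, and their arcs are distinct.

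For $\mathcal Z\subseteq\mathcal Q$, a *$\mathcal Z$-linkage* is a linkage whose exits all lie in $\mathcal Z$. It is *optimal* if it has maximum profit among the $\mathcal Z$-linkages.

As in the heavy path decomposition of Sleator and Tarjan [17], fix a child of largest cardinality for each non-minimal member of $\mathcal Q$, and call this child *heavy*. Let $\mathcal Z_0$ be the set of members of $\mathcal Q$ that are not heavy. It includes all maximal members.

**Lemma 5** *The arcs of an optimal $\mathcal Z_0$-linkage form a subset of $E$ of maximum gain.*

*Proof* Let $M$ be the arc set of any linkage. Each occupied member meets $M$ and is occupied only once. Prices are non-negative, so the profit is at most $\Gamma(M)$.

Conversely, let $M\subseteq E$ be a set of maximum gain as in Lemma 3. It suffices to build a $\mathcal Z_0$-linkage of profit $\Gamma(M)$. Working upwards, assign an *owner* in $C\cap M$ to each member $C$ that meets $M$. If $C$ is minimal, it contains just one arc of $M$, and this arc owns it. Otherwise $C$ inherits the owner of a child that meets $M$. In $\mathcal Q$, we use the heavy child whenever it meets $M$.

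Each $e\in M$ owns the two minimal members containing it. If $e$ owns a non-minimal member, it also owns the child of that member containing $e$. Hence the members owned by $e$ are exactly those occupied by some link $(P_e,e,Q_e)$. The set $Q_e$ is not heavy, since otherwise $e$ would own its parent. Every member meeting $M$ has exactly one owner, so these links form a $\mathcal Z_0$-linkage of profit $\Gamma(M)$. □

We now express $\mathcal Z$-linkages as matchings. Write $E(\mathcal Z)$ for the union of the members of $\mathcal Z$. The graph $H(\mathcal Z)$ has two nodes $C^-$ and $C^+$ for every $C\in\mathcal P\cup\mathcal Z$, and the following edges.

(H1) For each $C\in\mathcal P\cup\mathcal Z$, an edge $C^+C^-$ of weight $h(C)$.

(H2) Whenever $D$ is the parent of $C$ in the laminar family $\mathcal P$ or in the laminar family $\mathcal Z$, an edge $C^+D^-$ of weight $h(C)$.

(H3) For each $e\in E(\mathcal Z)$, an edge $P^-Q^-$ of weight $r(e)$, where $P$ and $Q$ are the smallest members of $\mathcal P$ and of $\mathcal Z$ containing $e$.

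The values $h(C)$ are those defined above; they do not depend on $\mathcal Z$. The graph is bipartite. One side consists of the nodes $P^-$ and $Q^+$, and the other of the nodes $P^+$ and $Q^-$, where $P\in\mathcal P$ and $Q\in\mathcal Z$. Denote its edge weights by $c$, and put $c_0:=h(\mathcal P)+h(\mathcal Z)$.

**Lemma 6** *Let $\mathcal Z\subseteq\mathcal Q$.*

(a) *A $\mathcal Z$-linkage of profit $\beta$ yields a matching in $H(\mathcal Z)$ of weight $c_0+\beta$ in which $Q^+$ is matched for every $Q\in\mathcal Z$ that is not an exit.*

(b) *A matching $N$ in $H(\mathcal Z)$ yields a $\mathcal Z$-linkage of profit at least $c(N)-c_0$ such that $Q^+$ is unmatched in $N$ for every exit $Q$.*

*Proof* (a) Start with the matching formed by all edges of type (H1), which has weight $c_0$. Consider a link $(P,e,Q)$, and let $C_1\subset\dots\subset C_j=Q$ be the members of $\mathcal Z$ that it occupies. Replace the edges $C_i^+C_i^-$ $(1\le i\le j)$ by the edges $C_i^+C_{i+1}^-$ $(1\le i<j)$. This frees $C_1^-$ and $Q^+$ and lowers the weight by $h(Q)$. Do the same in $\mathcal P$. Both ends of the edge of $e$ are now free, so we add this edge.

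The net change in weight is the profit of the link. Different links affect disjoint sets of nodes, so all these changes can be made together.

(b) Let $e$ be an arc whose edge belongs to $N$, and let $C_1$ be the smallest member of $\mathcal Z$ containing $e$. We build a chain $C_1\subset C_2\subset\cdots$ in which each $C_i^-$ is matched by an edge not of type (H1). Given such a $C_i$, the node $C_i^+$ is either unmatched or matched to $D^-$, where $D$ is the parent of $C_i$ in $\mathcal Z$. In the first case, stop and put $Q_e:=C_i$. In the second case, continue with $C_{i+1}:=D$. A chain in $\mathcal P$ ending at a member $P_e$ is built in the same way. This defines a link $(P_e,e,Q_e)$.

The chains of distinct arcs are disjoint. Indeed, for a member $C$ of a chain, the edge of $N$ at $C^-$ determines either the preceding member or the arc that started the chain.

Suppose the links of arcs $e\ne f$ both occupy some $D\in\mathcal Q$. The smallest member of $\mathcal Z$ containing $D$ then contains $e$ and $f$, and lies in both $Q_e$ and $Q_f$. So it belongs to both chains, which is impossible. In $\mathcal P$, the occupied members are exactly the members of the chains. Thus the links form a $\mathcal Z$-linkage.

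Finally, each edge of type (H1) or (H2) has exactly one end of the form $C^+$, and its weight is $h(C)$. The nodes $P_e^+$ and $Q_e^+$ are all distinct and unmatched. Since $h\ge0$,
$$c(N)\le c_0+\sum_e\bigl(r(e)-h(P_e)-h(Q_e)\bigr).\qquad\square$$

Procedure MATCH($\mathcal Z$) builds $H(\mathcal Z)$, finds a maximum weight matching, and returns the linkage given by Lemma 6(b). By the two parts of that lemma, this is an optimal $\mathcal Z$-linkage.

The single call MATCH($\mathcal Z_0$) would already complete the stage. It reduces (BB) to one instance of (MWM) with $O(n)$ nodes and $O(m')$ edges. To get down to $O(n')$ nodes per instance, we need two rules for discarding potential exits.

**Lemma 7** *Let $\mathcal Y\subseteq\mathcal Z\subseteq\mathcal Q$, and let $\Lambda$ be an optimal $\mathcal Y$-linkage. Then some optimal $\mathcal Z$-linkage has all its exits in $\operatorname{ex}(\Lambda)\cup(\mathcal Z-\mathcal Y)$.*

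*Proof* Let $N$ be the matching in $H(\mathcal Z)$ obtained from $\Lambda$ by Lemma 6(a). Among the maximum weight matchings in $H(\mathcal Z)$, choose $N^*$ with $|N\triangle N^*|$ smallest. By Lemma 6, it suffices to show that $N^*$ matches $C^+$ for every $C\in\mathcal Y-\operatorname{ex}(\Lambda)$.

Suppose this fails for some $C$. Since $N$ matches $C^+$, a component of $N\triangle N^*$ is a path $\Pi$ that starts at $C^+$ with an edge of $N$. Passing from $N$ to $N\triangle\Pi$ makes $C^+$ unmatched. The only other node that can become unmatched is the far end of $\Pi$, and only if the last edge of $\Pi$ is in $N$. In that case $\Pi$ has odd length. Its far end then lies on the side opposite to $C^+$, so it is not a node $Q^+$ with $Q\in\mathcal Z$.

Consequently, $N\triangle\Pi$ matches $Q^+$ for all $Q\in\mathcal Z-\mathcal Y$, and Lemma 6(b) turns it into a $\mathcal Y$-linkage. The optimality of $\Lambda$ gives $c(N\triangle\Pi)\le c(N)$. Therefore
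$$c(N^*\triangle\Pi)=c(N^*)+c(N)-c(N\triangle\Pi)\ge c(N^*).$$
But $N^*\triangle\Pi$ is closer to $N$ than $N^*$ is, a contradiction. □

**Lemma 8** *Let $\mathcal R$ be the set of maximal members of $\mathcal Z\subseteq\mathcal Q$, and let $\Lambda$ be an optimal $\mathcal R$-linkage. Then there is an optimal $\mathcal Z$-linkage each of whose exits is contained in an exit of $\Lambda$.*

*Proof* Let $\Lambda^*$ be given by Lemma 7 with $\mathcal Y:=\mathcal R$. Suppose it has an exit contained in some $C\in\mathcal R-\operatorname{ex}(\Lambda)$. Among its links $(P,e,Q)$ with $Q\subseteq C$, choose one with $Q$ inclusion-wise maximal. By the choice of $\Lambda^*$, we have $Q\ne C$.

No member $D\in\mathcal Q$ with $Q\subsetneq D\subseteq C$ is occupied in $\Lambda^*$. Otherwise the exit of the occupying link would contain $D$. This exit would lie in $C$, as $C$ is maximal in $\mathcal Z$, and so would contradict the choice of $Q$.

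Hence $(P,e,Q)$ may be replaced by $(P,e,C)$. By (4.1), this strictly increases the profit, which is impossible. □

The following recursive procedure applies to any $\mathcal Z\subseteq\mathcal Z_0$. Step 3 is the batching scheme of [12, Theorem 1]. The other steps handle the nesting of exits.

**Procedure** SOLVE($\mathcal Z$)

1. Put $k:=|E(\mathcal Z)|$. If $k\le2n'$, return MATCH($\mathcal Z$).
2. Split $\mathcal Z$ into the family $\mathcal Z_{\rm large}$ of members of cardinality at least $k/(2n')$ and the remaining family $\mathcal Z_{\rm small}$. Let $\mathcal R$ be the set of maximal members of $\mathcal Z_{\rm small}$.
3. Sort $\mathcal R$ by non-decreasing cardinality. Cut the list into consecutive non-empty batches $\mathcal R_1,\dots,\mathcal R_t$, where the first has at most $n'$ members and every other has exactly $n'$. Put $\Lambda_0:=\emptyset$. For $i=1,\dots,t$, compute $\Lambda_i:={}$MATCH($\operatorname{ex}(\Lambda_{i-1})\cup\mathcal R_i$).
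4. Let $\mathcal Z'$ consist of the members of $\mathcal Z_{\rm small}$ contained in an exit of $\Lambda_t$. Compute $\Lambda':={}$SOLVE($\mathcal Z'$).
5. Return MATCH($\operatorname{ex}(\Lambda')\cup\mathcal Z_{\rm large}$).

**Lemma 9** *The call* SOLVE($\mathcal Z$) *returns an optimal $\mathcal Z$-linkage. In Step 4, one has $|E(\mathcal Z')|\le k/2$.*

*Proof* The linkage $\Lambda_t$ has at most $n'$ exits, each of cardinality less than $k/(2n')$. This proves the inequality and allows induction on $k$. The case of Step 1 is clear.

By Lemma 7 and induction on $i$, each $\Lambda_i$ is an optimal $(\mathcal R_1\cup\dots\cup\mathcal R_i)$-linkage. So $\Lambda_t$ is an optimal $\mathcal R$-linkage; this also holds if $\mathcal R=\emptyset$ and $t=0$. By induction on $k$, $\Lambda'$ is an optimal $\mathcal Z'$-linkage. By Lemma 8, it is then an optimal $\mathcal Z_{\rm small}$-linkage. Lemma 7 with $\mathcal Y:=\mathcal Z_{\rm small}$ shows that Step 5 returns an optimal $\mathcal Z$-linkage. □

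The matching stage calls SOLVE($\mathcal Z_0$) and outputs the arcs of the resulting linkage.

## 5 Complexity Analysis

We now bound the sizes of the matching instances. The next lemma is the reason for restricting the exits to $\mathcal Z_0$; a similar count appears in [12, Lemma 3].

**Lemma 10** *Let $\mathcal Z\subseteq\mathcal Z_0$ and $\theta>0$. At most $|E(\mathcal Z)|/\theta$ members of $\mathcal Z$ have cardinality at least $\theta$. In particular, $|\mathcal Z|\le|E(\mathcal Z)|$.*

*Proof* From each such member $Q$, descend through heavy children for as long as the cardinality stays at least $\theta$. Let $Q^\circ$ be the last set reached. A heavy child is a largest child, so $Q^\circ$ is inclusion-wise minimal among the members of $\mathcal Q$ of cardinality at least $\theta$.

The set $Q^\circ$ determines $Q$, which is the first non-heavy member on the way up from $Q^\circ$. So the sets $Q^\circ$ are distinct, and by minimality and laminarity they are pairwise disjoint. They lie in $E(\mathcal Z)$ and have at least $\theta$ elements each. This proves the first claim. For the second, take $\theta=1$. □

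Define the *size* of a call MATCH($\mathcal Z$) to be $n'+|E(\mathcal Z)|$. For $\mathcal Z\subseteq\mathcal Z_0$, the graph $H(\mathcal Z)$ has at most $4n'+2|\mathcal Z|$ nodes and at most $4n'+2|\mathcal Z|+|E(\mathcal Z)|$ edges. By Lemma 10, both numbers are at most four times the size of the call.

**Lemma 11** *Every graph built during the matching stage has at most $10n'$ nodes. The sizes of all calls to* MATCH *add up to $O(m')$.*

*Proof* Consider one invocation of SOLVE. By Lemma 10, the family passed to MATCH in Step 1 has at most $2n'$ members, and $|\mathcal Z_{\rm large}|\le2n'$ in Step 2. A linkage has at most $n'$ exits. So the families in Step 3 have at most $2n'$ members, and the family in Step 5 has at most $3n'$. This proves the first claim.

A call in Step 1 has size at most $3n'$. Now let $k>2n'$. For $i\ge2$, the linkage $\Lambda_{i-1}$ has at most $n'$ exits, and none of them is larger than any of the $n'$ pairwise disjoint members of $\mathcal R_i$. Hence
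$$|E(\operatorname{ex}(\Lambda_{i-1})\cup\mathcal R_i)|\le2|E(\mathcal R_i)|.$$
This is trivially true for $i=1$ as well.

The members of $\mathcal R$ are disjoint non-empty subsets of $E(\mathcal Z)$. So $\sum_i|E(\mathcal R_i)|\le k$ and $tn'\le k+n'$. The calls in Step 3 therefore have total size at most $3k+n'$. The call in Step 5 has size at most $k+n'$. Together this is at most $5k$.

By Lemma 9, $k$ drops by at least half at each level of the recursion. The total size is thus at most $10|E|+3n'$. This is $O(m')$, since $|E|\le m'$ and $n'\le m'$. □

The contraction stage takes $O(m+n\log n)$ time. Section 6 shows that all other work, apart from solving the matching instances, takes $O(m)$ time. The edge weights of $H(\mathcal Z)$ are at most $W$ by (3.1), and edges of negative weight can be dropped before a solver is called. All weights are obtained from $w$ by additions and subtractions. This gives the reduction.

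**Theorem 2** *There is a deterministic algorithm that solves* (BB) *with non-negative real weights in $O(m+n\log n)$ time, plus the time needed to solve an adaptively constructed sequence of instances of* (MWM). *Each instance has at most $10n'$ nodes and weights in $[0,W]$, which are integers if $w$ is integral. Together, the instances have $O(m')$ nodes and edges.*

**Theorem 3** *Let $n'=\min(|S|,|T|)$ and $m'=\min(m,(n')^2)$. For integer weights in $[0,W]$, problem* (BB) *can be solved:*

(i) *by a Las Vegas algorithm in expected time $O\bigl(m+n\log n+m'\log^{O(1)}(n'W)\bigr)$;*

(ii) *by a deterministic combinatorial algorithm in time $O\bigl(m+n\log n+m'\sqrt{n'}\,\log W\bigr)$;*

(iii) *deterministically in time $O\bigl(m+n\log n+m'(n')^{o(1)}\log W\bigr)$.*

*For non-negative real weights, it can be solved:*

(iv) *deterministically in time $O(m+n\log n+m'n'\log n')$.*

*Proof* Use (M1)–(M4), respectively, in Theorem 2. An instance has $k\le10n'$ nodes and, once parallel edges are removed, $l\le k^2$ edges. The four solvers therefore take time $O(k+l)$ multiplied, respectively, by
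$$\log^{O(1)}(n'W),\qquad\sqrt{n'}\log W,\qquad(n')^{o(1)}\log W,\qquad n'\log n'.$$
The values $k+l$ add up to $O(m')$. This holds whichever optimal matchings the solver returns, so in case (i) the conditional expected times can be added as well. □

For polynomially bounded $W$, bound (i) is $O(m+n\log n)$ whenever $n'\le\sqrt m/\log^b n$, for a suitable constant $b$. This is the bound of [8] for the case $n'=1$. Bound (iv) improves on that of Keijsper and Pendavingh [13] when $n'\to\infty$ and $(n')^2\log n'=o(m+n\log n)$.

## 6 Implementation Details

It remains to justify the $O(m)$ bound on the work outside the contraction stage and the matching solver. Recall that $n\le2m$. Laminar families are stored as forests, and their members are never listed element by element.

We begin with the selection stage. A top-down pass computes, for each member of $\mathcal L$, the sum of $y$ over that member and its ancestors. This gives $p(e)$, $q(e)$, and $r(e)$ in constant time per arc. The value $d(e,f)$ is the sum stored at the nearest common ancestor of the two heads in $\mathcal L_T$, or 0 if they lie in different trees. After linear preprocessing, it can be found in constant time [11].

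Number the leaves of $\mathcal L_T$ in depth-first order. One global bucket sort arranges every list $A_s$ by the numbers of the heads. The arcs of $A_s$ entering a given member of $\mathcal L_T$ then form an interval of the list. Hence $d(e,f)$ does not increase as $f$ moves away from $e$ in either direction. To compute $\sigma(e)$, it is therefore enough to examine the nearest arc $f\prec e$ on each side of $e$.

These nearest arcs are found for all $e$ by two scans of the list, one in each direction. A scan keeps a stack. On reaching $e$, it pops all arcs $f$ with $e\prec f$, records the top of the stack if there is one, and pushes $e$. Each comparison takes constant time, and no sorting by weight is needed. Linear-time selection [2] then extracts $E_s$. The whole stage takes $O(m)$ time.

Next, consider the matching stage. Compute the numbers $|\delta(X)\cap E|$ for $X\in\mathcal L$ from the bottom up. A member and its parent produce the same subset of $E$ exactly when these numbers agree. So a constant number of traversals yields $\mathcal P$ and $\mathcal Q$, their prices and cardinalities, the values $h$, and the family $\mathcal Z_0$. Each minimal member stores its arcs, and each arc points to its minimal member in $\mathcal P$. This takes $O(m)$ time and is done once.

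To build $H(\mathcal Z)$, temporarily mark the members of $\mathcal Z$. From each $Q\in\mathcal Z$, search downwards in $\mathcal Q$ without entering other marked members. The marked members at which the search stops are the children of $Q$ in $\mathcal Z$. The arcs stored at the minimal members it visits are those for which $Q$ is the smallest member of $\mathcal Z$ containing them. The searches visit disjoint parts of the forest, all consisting of subsets of $E(\mathcal Z)$. Together they take $O(|E(\mathcal Z)|)$ time. The part of the graph that comes from $\mathcal P$ takes $O(n')$ time.

We number the nodes of $H(\mathcal Z)$ consecutively and group parallel edges by radix sort. We keep a heaviest edge of each group, provided its weight is non-negative. When the solver returns, the chains in Lemma 6(b) are traced in linear time, as they are disjoint. So the overhead of MATCH is proportional to the size of the call. By Lemma 11, it is $O(m')$ in total.

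The same downward searches give the forest of $\mathcal Z$ in SOLVE. From this forest, $\mathcal R$ and $\mathcal Z'$ are read off in $O(k)$ time. The cardinalities in Step 3 are integers not exceeding $k$, so they are sorted in $O(k)$ time. Over the whole recursion, this adds up to $O(m')$.

Finally, consider the expansion stage. To construct $B_T(R)$, mark all members of $\mathcal L_T$ that meet $R$. Then visit the members in top-down order. On reaching an unmarked member $X$, output $a_X$ and mark the path from the singleton of its head up to $X$. This reproduces the construction in Lemma 1. The marked family stays closed under taking ancestors, so every such path was unmarked before. Each member is therefore marked once, and the time is $O(n)$. The set $B_S(R)$ is built in the same way.

## 7 Conclusions

We have shown that, after two runs of Edmonds' algorithm, what remains of the minimum weight bibranching problem is weighted bipartite matching on $O(n')$ nodes. For polynomially bounded integer weights, this gives near-linear expected time. Any future solver for (MWM) can be substituted into Theorem 2.

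The dependence on (MWM) cannot be avoided, as a standard construction shows. Take a bipartite graph with sides $U$ and $V$ and edge weights $c$ in $[0,W]$. Put $S:=U\cup\{s_0\}$ and $T:=V\cup\{t_0\}$. Turn each edge $uv$ into an arc of weight $2W-c(uv)$. Add arcs $(u,t_0)$ and $(s_0,v)$ of weight $W$ for all $u\in U$ and $v\in V$, and an arc $(s_0,t_0)$ of weight 0. If two original arcs of a bibranching share an end, one of them can be replaced by an added arc at no extra cost. So an optimal bibranching has weight $W(|U|+|V|)$ minus the maximum weight of a matching, and it yields such a matching in linear time.

We leave two questions open. The first is whether a single instance of (MWM) with $O(n')$ nodes suffices in Theorem 2, in place of an adaptive sequence. The second is whether a reduction of comparable size exists for Takazawa's $b$-bibranchings [20]. Our approach would need an explicit description of their completion costs, like the one in Lemma 1.

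## References

1. Babenko, M.A.: An efficient scaling algorithm for the minimum weight bibranching problem. Algorithmica **61**, 898–922 (2011)
2. Blum, M., Floyd, R., Pratt, V., Rivest, R., Tarjan, R.: Time bounds for selection. J. Comput. Syst. Sci. **7**(4), 448–461 (1973)
3. van den Brand, J., Chen, L., Kyng, R., Liu, Y.P., Peng, R., Probst Gutenberg, M., Sachdeva, S., Sidford, A.: A deterministic almost-linear time algorithm for minimum-cost flow. In: Proc. 64th IEEE FOCS (2023). arXiv:2309.16629
4. Chen, L., Kyng, R., Liu, Y.P., Peng, R., Probst Gutenberg, M., Sachdeva, S.: Maximum flow and minimum-cost flow in almost-linear time. In: Proc. 63rd IEEE FOCS, pp. 612–623 (2022)
5. Duan, R., Su, H.-H.: A scaling algorithm for maximum weight matching in bipartite graphs. In: Proc. 23rd ACM-SIAM SODA, pp. 1413–1424 (2012)
6. Edmonds, J.: Optimum branchings. J. Res. Natl. Bur. Stand. **71B**, 233–240 (1967)
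7. Fredman, M., Tarjan, R.: Fibonacci heaps and their uses in improved network optimization algorithms. J. ACM **34**(3), 596–615 (1987)
8. Gabow, H., Galil, Z., Spencer, T., Tarjan, R.: Efficient algorithms for finding minimum spanning trees in undirected and directed graphs. Combinatorica **6**(2), 109–122 (1986)
9. Gabow, H., Tarjan, R.: Faster scaling algorithms for network problems. SIAM J. Comput. **18**(5), 1013–1036 (1989)
10. Goldberg, A., Hed, S., Kaplan, H., Tarjan, R.: Minimum-cost flows in unit-capacity networks. Theory Comput. Syst. **61**(4), 987–1010 (2017)
11. Harel, D., Tarjan, R.: Fast algorithms for finding nearest common ancestors. SIAM J. Comput. **13**(2), 338–355 (1984)
12. Kao, M.-Y., Lam, T.-W., Sung, W.-K., Ting, H.-F.: An even faster and more unifying algorithm for comparing trees via unbalanced bipartite matchings. J. Algorithms **40**(2), 212–233 (2001). Statement numbers refer to arXiv:cs/0101010
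13. Keijsper, J., Pendavingh, R.: An efficient algorithm for minimum-weight bibranching. J. Comb. Theory, Ser. B **73**(2), 130–145 (1998)
14. Murota, K., Takazawa, K.: Relationship of two formulations for shortest bibranchings. arXiv:1706.02029 (2017)
15. Schrijver, A.: Min-max relations for directed graphs. Ann. Discrete Math. **16**, 261–280 (1982)
16. Schrijver, A.: Combinatorial Optimization. Springer, Berlin (2003)
17. Sleator, D., Tarjan, R.: A data structure for dynamic trees. J. Comput. Syst. Sci. **26**(3), 362–391 (1983)
18. Steel, M.: Phylogenetic diversity and the greedy algorithm. Syst. Biol. **54**(4), 527–529 (2005)
19. Takazawa, K.: Shortest bibranchings and valuated matroid intersection. Jpn. J. Ind. Appl. Math. **29**, 561–573 (2012)
20. Takazawa, K.: The $b$-bibranching problem: TDI system, packing, and discrete convexity. arXiv:1802.03235 (2018)
21. Wice, A.: Maximum flow and minimum-cost flow in near-linear time. arXiv:2612.21496 (2026)
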